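# A Short Proof of a Corrected Regret Bound for Repeated Security Games

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

This paper revisits the regret theorem that Xu, Tran-Thanh and Jennings state for FPL-UE, their defender strategy for repeated security games with unknown payoffs. **That theorem is false as stated, so we cannot prove it at full strength.** We give a counterexample that applies to every defender. We then give a short, self-contained proof of a sharper form of its inequality, for the same algorithm, under one added condition on the parameters. With one resource per player, this condition is necessary up to a logarithmic factor. Finally, we show that a different polynomial-time defender attains the claimed regret rate once the horizon exceeds a threshold, and that this threshold is optimal up to logarithmic factors.

**General Terms:** Algorithms; Security; Theory

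**Keywords:** Repeated Security Games; Semi-bandit Feedback; Follow the Perturbed Leader

## 1. INTRODUCTION

Patrols against poaching and illegal fishing must often be planned without knowing the value of a site or the habits of the attacker. Xu, Tran-Thanh and Jennings [13] model this as a game of $T$ rounds in which the defender covers at most $k$ of $n$ targets, the attacker strikes at most $m$, and only covered targets are observed. They propose Follow the Perturbed Leader with Uniform Exploration (FPL-UE). Their main theorem bounds its regret by $O(\sqrt{kmT\min\{m,k\}\log n})$.

However, a defender who inspects one target per round needs about $n/2$ rounds just to locate an attacker who never moves. No bound with this logarithmic dependence on $n$ can therefore hold for all $T$. We determine what does hold:

- We refute the published theorem. For short horizons it fails for every defender. For FPL-UE with the published tuning, it also fails when $T=n^c$, for any fixed integer $c\ge2$.
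- We prove the published inequality, without its last term, whenever the exploration rate is large enough relative to the learning rate. The proof is one potential inequality per round, obtained by summing a geometric series. Unlike the arguments of [11, 13], it needs no hindsight player, be-the-leader lemma or separate second-order term.
- We give another efficient defender whose regret is $O(\sqrt{kmT\log n}+n\log n)$.

### 1.1 Additional Related Work

Two lines of research supply our tools. The first concerns perturbed leaders. The method is due to Hannan [8] and to Kalai and Vempala [9], whose shift of the exponential density we use, as does [13]. Neu and Bartók [11] introduced geometric resampling and used its first two moments to obtain regret $O(k\sqrt{nT\log n})$ for losses. Our potential is the smoothed maximum of Abernethy et al. [1, 2], and our parameter condition extends the relation $\eta=\gamma/n$ of Exp3 [3]. Wei [12] recently combined such a potential with resampling and exploration for linear bandits, using adaptive perturbations. The step we add is that the factorials in the resampling moments cancel those in the expansion of the potential. We know of no earlier correction of [13].

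The second line concerns sparse rewards, whose bandit regret Kwon and Perchet [10] left open. Bubeck, Cohen and Li [4] explained why forced exploration loses the benefit of sparsity. They obtained $O(\sqrt{mT\log n}+n\log T)$ for $k=1$ by combining entropy with a logarithmic barrier, and our second defender uses their regulariser. Erez and Koren [5] use it for semi-bandits over a finite policy class, with an additive term proportional to the number of policies. We apply it to coverage probabilities, so the additive term depends on the number of targets.

## 2. PROBLEM FORMULATION

**The Game:** Let $n\ge2$ and $1\le k,m\le n$, and write $s=\min\{m,k\}$. The defender's pure strategies form a set $\mathcal V\subseteq\{0,1\}^n$. Each covers at most $k$ targets, and every target is covered by one of them.

In round $t$ the attack determines a vector $r_t\in[0,1]^n$ with at most $m$ nonzero entries, where $r_{t,i}$ is the utility gained by covering target $i$. The defender plays $v_t\in\mathcal V$, earns $r_t\cdot v_t$, and sees the covered entries of $r_t$. Note that $r_t\cdot v\le s$ for every $v\in\mathcal V$.

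**Information and Computation:** The vector $r_t$ may depend on all earlier rounds, but not on the defender's random draws in round $t$. A best-response oracle returns $b(x)\in\arg\max_{v\in\mathcal V}v\cdot x$ for any $x\ge0$ in polynomial time. Running times count operations on real numbers, and logarithms are natural.

**Regret:** We study
$$R_T=\max_{v\in\mathcal V}\ \mathbb E\sum_{t=1}^T r_t\cdot(v-v_t).$$
This is the quantity analysed in [13, Section 7]. For a fixed attack sequence it coincides with their Equation (2). All our counterexamples use fixed sequences.

## 3. TWO DEFENCE STRATEGIES

Both strategies form estimates $\hat r_t\ge0$ and maintain $x_t=\hat r_1+\dots+\hat r_t$, with $x_0=0$. Both use an exploration set $E\subseteq\mathcal V$ of at most $n$ strategies that together cover all targets. Calling the oracle on the $n$ unit vectors produces such a set.

**The FPL-UE algorithm [13]:** The parameters are $\eta>0$, $\gamma\in(0,1]$ and an integer $M\ge1$. Let $z$ have $n$ independent exponential coordinates of mean $1/\eta$. A *draw* in round $t$ is a uniform element of $E$ with probability $\gamma$, and otherwise is $b(x_{t-1}+z)$ for a fresh $z$. Round $t$ has three steps.

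1. Make a draw $v_t$ and play it.
2. Make $M$ further independent draws. Let $K_i$ be the index of the first one that covers $i$, or $M$ if none does.
3. Set $\hat r_{t,i}=K_i\,r_{t,i}v_{t,i}$.

**The regularised algorithm:** Let $\bar e$ be the average of the strategies in $E$, and define
$$P=\Big(1-\frac1T\Big)\operatorname{conv}\mathcal V+\frac{\bar e}{T},\qquad 
F_t(y)=x_t\cdot y+\sum_{i=1}^n\Big(\frac{y_i-y_i\log y_i}{\eta}+4\log y_i\Big).$$
Round $t$ again has three steps.

1. Find a mixed strategy whose mean $p_t\in P$ satisfies
$$\nabla F_{t-1}(p_t)\cdot(y-p_t)\le 1/T\quad\text{for all }y\in P.\tag{1}$$
2. Sample $v_t$ from it and play $v_t$.
3. Set $\hat r_{t,i}=r_{t,i}v_{t,i}/p_{t,i}$.

## 4. PERFORMANCE ANALYSIS

Theorem 1 of [13] asserts that FPL-UE runs in polynomial time and that, with no restriction on the parameters,
$$R_T\le\gamma mT+2Tke^{-M\gamma/n}+\frac{k(\log n+1)}{\eta}+\eta msT.\tag{2}$$
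It concludes that the tuning
$$\eta=\sqrt{\frac{k(\log n+1)}{msT}},\qquad\gamma=\sqrt{\frac{k}{mT}},\qquad M=\Big\lceil\frac n\gamma\log(Tk)\Big\rceil\tag{3}$$
(we round $M$ up) gives
$$R_T=O\big(\sqrt{kmsT\log n}\big).\tag{4}$$

The error is in the use of [13, Lemma 6]. That lemma shows $\|r_t\|_1\le m$, but it is applied to $\hat r_t$, whose entries can be as large as $M$. Our corrected theorem is the following.

**THEOREM 1.** *FPL-UE makes at most $n+T(M+1)$ oracle calls. If $\gamma\ge\eta ns$, then*
$$R_T\le\gamma sT+sTe^{-M\gamma/n}+\frac{k(\log n+1)}{\eta},\tag{5}$$
*and hence (2) holds. In particular, for $T\ge kn(\log n+1)$, take $\gamma=\sqrt{kn(\log n+1)/T}$, $\eta=\gamma/(ns)$ and $M=\lceil(n/\gamma)\log(sT)\rceil$. Then the running time is $\mathrm{poly}(n,k,T)$ and*
$$R_T\le2s\sqrt{knT(\log n+1)}+1.$$

The added condition excludes the tuning (3), and the resulting rate is weaker than (4). The next two results show that a restriction is unavoidable.

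**PROPOSITION 2.** *Let $B=\lfloor n/s\rfloor\ge2$ and $T\ge B$. There is a game in which every defender has*
$$R_T\ge s(B-1)/2\ge n/6$$
*against some constant attack.*

For example, take $k=m=1$ and $n=T=400$. The regret is at least $199.5$, while the right side of (2) under (3) is below $128$. Letting $n=T\to\infty$ refutes (4) for every implied constant.

**PROPOSITION 3.** *Let $k=m=1$, and let $\mathcal V$ consist of the $n$ unit vectors. Suppose that a positive integer $L\le T/6$ satisfies*
$$\gamma/n+e^{-\eta L/2}\le1/(10L).$$
*Then, for every $M$, FPL-UE has $R_T\ge L/4$ against some fixed attack sequence.*

This has two consequences for $k=m=1$.

- **Polynomially long horizons do not rescue (3).** Let $T=n^c$ for a fixed integer $c\ge2$, and let $L=\lfloor n\sqrt T/20\rfloor$. Under (3), $\gamma/n\le1/(20L)$ and $\eta L\ge n/20-1$. The proposition therefore applies for large $n$ and gives $R_T=\Omega(n\sqrt T)$.
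- **The condition $\gamma\ge\eta n$ cannot be relaxed to $\gamma\ge\eta n/(100\log n)$.** Let $n$ be a multiple of $10$, and take $T=n^2$, $\gamma=1/n$, $\eta=100(\log n)/T$, $M=n^3$ and $L=T/20$. The proposition gives $R_T\ge T/80$, while the right side of (2) is $(1+o(1))T/100$.

Changing the algorithm does recover the claimed rate for long horizons.

**THEOREM 4.** *With $\eta=\sqrt{(k\log n+1)/(mT)}$, the regularised algorithm runs in $\mathrm{poly}(n,k,T)$ time and satisfies*
$$R_T\le2\sqrt{mT(k\log n+1)}+4n\log(nT)+s+1.$$

The term $n\log(nT)$ is at most $4n\log n$ if $T\le n^3$, and is $O(\sqrt T)$ otherwise. So the bound is $O(\sqrt{kmT\log n}+n\log n)$, whose first term improves on (4) by a factor $\sqrt s$.

In particular, (4) is attainable whenever $kmsT\ge n^2\log n$. By Proposition 2, it is unattainable when $kmsT=o(n^2/\log n)$ and $T\ge n/s\ge2$.

## 5. THE COUNTEREXAMPLES

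In both constructions, every attacked target carries reward $1$.

**PROOF OF PROPOSITION 2.** Let $\mathcal V$ consist of $B$ disjoint blocks of $s$ targets, together with a singleton for each remaining target. Choose one block uniformly at random and attack it in every round.

Fix the defender's random draws. Until she covers the attacked block she sees only zeros, so she follows a sequence of strategies that does not depend on our choice. The probability that she has covered the block by round $t$ is thus at most $t/B$. Her regret, averaged over the blocks, is at least
$$s\sum_{t=1}^B(1-t/B)=s(B-1)/2,$$
and so it is at least this large for some block. Finally, $n<s(B+1)\le3s(B-1)$. □

**PROOF OF PROPOSITION 3.** Attack target 1 for $L$ rounds, and let $N$ be the number of these rounds in which it is covered. If $\Pr(N<L/2)\ge1/2$, continuing to attack target 1 gives regret at least $L/4$.

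Otherwise, attack target 2 in all remaining rounds. Suppose $N\ge L/2$. Since $K_1\ge1$ in every round, the cumulative estimate for target 1 is at least $L/2$. The estimate for target 2 stays at zero until an attack on it is caught. Until then, each round covers target 2 with probability at most
$$\gamma/n+\Pr(z_2\ge L/2)\le1/(10L).$$
By a union bound, the defender misses all of the next $5L$ attacks with conditional probability at least $1/2$, and hence with probability at least $1/4$ overall. Her expected reward is at most $T-5L/4$, while always covering target 2 earns $T-L$. □

## 6. PROOF OF THEOREM 1

For $x\ge0$, define
$$\Phi(x)=\mathbb E\max_{v\in\mathcal V}v\cdot(x+z),\qquad q(x)=\mathbb E\,b(x+z).$$
We begin with two elementary lemmas.

**LEMMA 5.** *For $x,u\ge0$,*
$$\Phi(x+u)-\Phi(x)\le\big(u\cdot q(x)\big)\sum_{j\ge0}\frac{(\eta\|u\|_1)^j}{(j+1)!}.$$

PROOF. For $\theta\ge0$, the density of $x+\theta u+z$ is pointwise at most $e^{\theta\eta\|u\|_1}$ times that of $x+z$. Since $b\ge0$, this gives $q(x+\theta u)\le e^{\theta\eta\|u\|_1}q(x)$.

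For fixed $z$, the function $\theta\mapsto\max_v v\cdot(x+\theta u+z)$ is continuous and piecewise linear, with slope $u\cdot b(x+\theta u+z)$. Hence
$$\Phi(x+u)-\Phi(x)=\int_0^1u\cdot q(x+\theta u)\,d\theta\le\big(u\cdot q(x)\big)\int_0^1e^{\theta\eta\|u\|_1}d\theta.$$
Now integrate the exponential series term by term. □

**LEMMA 6.** *If a draw covers each target $i$ with probability $p_i>0$, then for any indices $i_1,\dots,i_j$, not necessarily distinct,*
$$\mathbb E[K_{i_1}\cdots K_{i_j}]\le\frac{j!}{p_{i_1}\cdots p_{i_j}}.$$

PROOF. The variable $K_i$ is geometric with parameter $p_i$, capped at $M$. Differentiating the geometric series $j$ times gives
$$\mathbb EK_i^j\le p_i\sum_{g\ge1}g(g+1)\cdots(g+j-1)(1-p_i)^{g-1}=\frac{j!}{p_i^j}.$$
By the AM–GM inequality, $\prod_{l=1}^j p_{i_l}K_{i_l}\le\frac1j\sum_{l=1}^j(p_{i_l}K_{i_l})^j$. Take expectations. □

**One round.** Condition on the earlier rounds, on $r_t$ and on $v_t$, so that only the $K_i$ are random. Let $q=q(x_{t-1})$. A draw covers $i$ with probability
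$$p_i\ge(1-\gamma)q_i+\gamma/n\ge(1-\gamma)q_i+\eta s.$$
Put $w_i=r_{t,i}v_{t,i}/p_i$ and $\rho=\eta\|w\|_1$. Multiplying by $w_i$ and summing over $i$ gives $r_t\cdot v_t\ge(1-\gamma)\,w\cdot q+s\rho$. Since $r_t\cdot v_t\le s$, it follows that
$$\rho\le1\qquad\text{and}\qquad(1-\gamma)\,w\cdot q\le(1-\rho)\,r_t\cdot v_t.\tag{6}$$

Now $(\hat r_t\cdot q)(\eta\|\hat r_t\|_1)^j$ is a homogeneous polynomial of degree $j+1$ in the $K_i$, with nonnegative coefficients. By Lemma 6, its expectation is at most $(j+1)!\,(w\cdot q)\rho^j$. This factorial cancels the one in Lemma 5, so (6) yields
$$(1-\gamma)\,\mathbb E\big[\Phi(x_t)-\Phi(x_{t-1})\big]\le(r_t\cdot v_t)\sum_{j\ge0}(1-\rho)\rho^j\le r_t\cdot v_t.\tag{7}$$
(When $\rho=1$, every term of the sum is zero.)

**Summing over rounds.** Fix $v\in\mathcal V$ and let $G=\mathbb E\sum_tr_t\cdot v\le sT$. We have $p_i\,\mathbb EK_i=p_i\sum_{g=0}^{M-1}(1-p_i)^g=1-(1-p_i)^M$. So, given the earlier rounds and $r_t$, the mean of $\hat r_{t,i}$ is at least $(1-e^{-M\gamma/n})r_{t,i}$. Since $z\ge0$,
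$$\mathbb E\,\Phi(x_T)\ge\mathbb E[v\cdot x_T]\ge(1-e^{-M\gamma/n})G.$$
Also,
$$\Phi(0)\le k\,\mathbb E\max_iz_i=\frac k\eta\sum_{i=1}^n\frac1i\le\frac{k(\log n+1)}\eta.$$
Taking expectations in (7) and telescoping, we obtain
$$\mathbb E\sum_tr_t\cdot v_t\ge(1-\gamma)(1-e^{-M\gamma/n})G-\frac{k(\log n+1)}\eta.$$
As $G\le sT$, this implies (5). The oracle count is immediate from the algorithm. The tuned bound follows by substitution, and the tuned $M$ is polynomial in $n$ and $T$. □

## 7. PROOF OF THEOREM 4

Every $y\in P$ satisfies $1/(nT)\le y_i\le1$ and $\|y\|_1\le k$. Taking the tangent at $1/n$ shows that $0\le y_i-y_i\log y_i\le y_i\log n+1/n$. Therefore, on $P$,
$$-4n\log(nT)\le F_t(y)-x_t\cdot y\le(k\log n+1)/\eta.\tag{8}$$

**One round.** Write $p=p_t$ and $c_i=r_{t,i}v_{t,i}\in[0,1]$. For $y\in P$, define $d_i>-1$ by $y_i=p_i(1+d_i)$. Direct expansion gives
$$F_t(y)=F_{t-1}(p)+\nabla F_{t-1}(p)\cdot(y-p)+r_t\cdot v_t+\sum_iD_i,$$
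where
$$D_i=c_id_i-\frac{p_i}\eta\big[(1+d_i)\log(1+d_i)-d_i\big]-4\big[d_i-\log(1+d_i)\big].$$
Both brackets are nonnegative. We claim that $D_i\le\eta\hat r_{t,i}$.

- If $d_i\le0$, then $D_i\le0$.
- If $d_i\ge1$, the second bracket is at least $(1-\log2)d_i\ge d_i/4$, so $D_i\le0$.
- If $0<d_i<1$, the first bracket is at least $d_i^2/4$, because its second derivative is at least $1/2$ on $[0,1]$. So $D_i\le c_id_i-p_id_i^2/(4\eta)\le\eta c_i^2/p_i\le\eta\hat r_{t,i}$.

Together with (1), this gives
$$\max_PF_t\le\max_PF_{t-1}+1/T+r_t\cdot v_t+\eta\|\hat r_t\|_1.$$

**Summing over rounds.** The estimates are unbiased, so $\mathbb E\|\hat r_t\|_1\le m$ and $\mathbb E[v\cdot x_T]=G$, with $v$ and $G$ as in Section 6. Telescope the last inequality, evaluate $F_T$ at $(1-1/T)v+\bar e/T$, and apply (8) to $F_T$ and $F_0$. We get
$$\Big(1-\frac1T\Big)G-4n\log(nT)\le\frac{k\log n+1}\eta+1+\mathbb E\sum_tr_t\cdot v_t+\eta mT.$$
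Since $G/T\le s$, substituting $\eta$ proves the regret bound.

**Running time.** We achieve (1) by the Frank–Wolfe method [6], stopping on its duality gap as in [7]. Start from $p=\bar e$. The gradient of $F_{t-1}$ at $p$ has entries $x_{t-1,i}-(\log p_i)/\eta+4/p_i>0$. One oracle call therefore finds the $y\in P$ that maximises $\nabla F_{t-1}(p)\cdot(y-p)$.

If this maximum is at most $1/T$, stop. Otherwise replace $p$ by $p+(y-p)/(TH)$, where $H=n(nT/\eta+4n^2T^2)$. The second derivative of $\theta\mapsto F_{t-1}(p+\theta(y-p))$ is at least $-H$ on $[0,1]$, so this step raises $F_{t-1}$ by at least $1/(2T^2H)$.

We have $1/\eta\le\sqrt{nT}$ and $\|x_{t-1}\|_1\le snT^2$. By (8), both $H$ and the range of $F_{t-1}$ on $P$ are polynomially bounded, and so is the number of steps. Every iterate is an explicit mixture of pure strategies, from which $v_t$ can be sampled. □

## 8. CONCLUSIONS

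The main theorem of [13] is false without further hypotheses. Under the condition $\gamma\ge\eta n\min\{m,k\}$, a sharper form of its inequality follows from the single per-round estimate (7). Its claimed rate is attained by a regularised defender once $kmT\min\{m,k\}\ge n^2\log n$, although our bound on that defender's running time is a much larger polynomial. We have shown that the parameter condition is nearly necessary only for $k=m=1$, and we leave open whether its factor $\min\{m,k\}$ can be removed.
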